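# When Blindfolded Experts Reveal Their Rewards: Identification and Transfer at the Decoding Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal demonstration shows which action is best but not by how much, so it leaves the reward undetermined. We prove that Gaussian noise on the expert's screen can remove this ambiguity. Consider a task with $S$ states, a uniform start, nearly orthogonal frames, and no mixture of actions dominated by another. Set the noise just below the level $1/\sqrt{2\log S}$ at which frames become unreadable. Then any reward for which a near-optimal expert is also near-optimal is close to the true reward, on average over states, up to scale and shaping. No model of the expert's mistakes is assumed.

With known dynamics, a fixed number of actions, and $d$ reward features whose span excludes shaping, $d\cdot\mathrm{polylog}(S)$ unmasked demonstrations of one task suffice to plan near-optimally in every task with the same reward weights. The noise level is sharp in the worst case. Changing it by a constant factor in either direction forces $S^{\Omega(1)}$ demonstrations, and without noise no number suffices.

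## 1 Introduction

Learning from demonstrations is most useful when the result carries over to tasks that were never demonstrated. A classical route is to infer the expert's reward and optimize it in the new task [2, 9].

The obstacle is identifiability. A fully informed expert avoids a puddle and a cliff equally well, so its demonstrations cannot tell us which to prefer when a new task forces a choice. The standard remedies either observe the expert in many environments [4], or assume that its mistakes follow a known law, usually a softmax of the action values [5, 6]. The first needs the task diversity we hoped to avoid. The second assumes that the missing information is already in the data.

Zisselman et al. [1] proposed *blindfolding* the demonstrator while logging unmasked trajectories. In their robot experiment, even generic pixel noise improved generalization, provided it was not too strong. They attribute the gain to the expert using less task information, and leave open how much should be hidden. We ask a different question about their protocol: can a blindfolded expert's demonstrations contain information that no amount of fully informed demonstration contains?

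Our main idea is that doubt exposes the size of a preference. Suppose a noisy frame could show either of two states with different best actions. A competent expert weighs the odds against the cost of each possible mistake, so the odds at which it switches reveal the ratio of those costs. At one particular noise level, frames are almost always readable, yet such dilemmas remain frequent even in enormous state spaces.

We prove the following results for uniform starts, nearly orthogonal frames, and tasks with no dominated mixture of actions.

- **Identification.** Near the noise level $1/\sqrt{2\log S}$, sufficiently small regret approximately determines the reward up to scale and shaping (Theorem 3.1). With the other parameters fixed, the tolerated regret is $1/\mathrm{polylog}(S)$. For exactly optimal experts and unique best actions, identification is exact at every sufficiently small positive noise level (Theorem 3.3).
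- **Generalization from one task.** For known dynamics and linear rewards whose span excludes shaping, the average feature vector of the unmasked demonstrations determines near-optimal behavior in all tasks with the same reward weights (Theorem 3.2).
- **How much to hide.** In the worst case, polylogarithmically many demonstrations can suffice only if the inverse noise level is within $O(\sqrt{\log\log S})$ of $\sqrt{2\log S}$ (Theorem 4.1).

To our knowledge, these are the first results showing that observation noise alone identifies the reward of a reward-maximizing expert in a single sequential task.

## 2 Problem formulation

**Setting.** A task is a Markov decision process with $S\ge2$ states, $A\ge2$ actions, transition kernel $P$, start distribution $\mu$, discount $\gamma\in[0,1)$, and reward $|r(s,a)|\le 1/2$. Write $H=1/(1-\gamma)$ and
$$J_r(\pi)=(1-\gamma)\,\mathbb E\sum_{h\ge0}\gamma^h r(s_h,a_h).$$
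Let $V_r$ and $Q_r=(1-\gamma)r+\gamma PV_r$ be the optimal values under full observation. The cost of taking action $a$ in state $s$ is
$$\Delta_r(s,a)=V_r(s)-Q_r(s,a)\in[0,1].$$
For $\lambda\ge0$, we have $\Delta_{r'}=\lambda\Delta_r$ exactly when $(1-\gamma)(r'-\lambda r)=\Phi-\gamma P\Phi$ for some function $\Phi$ of the state. A term of this form is called *potential shaping* [3]. Neither shaping nor positive scaling changes the ranking of policies, so $\Delta_r$ up to scale is the most that optimal behavior can reveal.

**Blindfolds.** A blindfold shows the expert a random view $z_h$ of the current state. In the *Gaussian blindfold*, each state has a frame $x_s\in\mathbb R^D$, and
$$z_h=x_{s_h}+\sigma\xi_h,\qquad \xi_h\sim N(0,I)\ \text{independently}.$$
A blindfolded policy is any randomized rule that acts on the views and actions so far. It does not observe rewards. Let $J^*_r$ be the supremum of $J_r$ over these policies, and define the regret $\mathrm{Reg}_r(\pi)=J_r^*-J_r(\pi)$.

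**Demonstrations.** An episode stops after each step with probability $1-\gamma$. As in [1], the log contains the true states and the actions. Our learner receives neither the views nor the rewards.

**Additional notation.** A *belief* is a probability vector over states, and $\mathbf 1_s$ is the point mass at $s$. Logarithms are natural, and $C$ denotes a sufficiently large absolute constant. We measure the noise by its offset from the decoding threshold,
$$t:=\frac1\sigma-\sqrt{2\log S}.$$

## 3 Generalization analysis

We begin with an assumption on what the expert sees and an assumption on what it can do.

**Assumption 1.** The distribution $\mu$ is uniform, the frames are unit vectors, and $|\langle x_s,x_{s'}\rangle|\le\nu$ for $s\ne s'$.

**Assumption 2.** For some $\kappa\in(0,1]$ and every $v\in\mathbb R^A$ whose entries sum to zero,
$$\mathbb E_{s\sim\mu}\big[\langle v,\Delta_r(s,\cdot)\rangle_+\big]\ge\kappa\|v\|_1 .$$

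Assumption 2 says that, of any two distinct lotteries over actions, each is better on a non-negligible set of states. With two actions, it asks that each action is sometimes the right one.

**Theorem 3.1 (Identification).** *Let Assumptions 1 and 2 hold and let $\varepsilon\in(0,1)$. Suppose that*
$$t\ge\sqrt{C\log\frac{AH}{\kappa\varepsilon}},\qquad \nu\le\frac{\sigma^2}{4A},$$
*and set*
$$\delta=e^{-t^2/2}\Big(\frac{\sigma\kappa\varepsilon}{A}\Big)^{CA}.$$
*If a blindfolded policy has regret at most $\delta$ both for $r$ and for another reward $|r'|\le1/2$, then there is $\lambda\ge0$ such that*
$$\mathbb E_{s\sim\mu}\max_a\big|\Delta_{r'}(s,a)-\lambda\Delta_r(s,a)\big|\le\varepsilon. \tag{1}$$

All proofs are in Appendix A. Nothing further is assumed about $r'$. The case $\lambda=0$ accounts for rewards under which every policy is optimal. The number of states enters $\delta$ only through $\sigma\approx1/\sqrt{2\log S}$. The frames need not be linearly independent: when $t=O(\sqrt{\log S})$, random unit vectors in dimension $O(A^2\log^3S)$ meet the condition on $\nu$.

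The blindfold costs little. By Lemma A.2, a frame is misread with probability at most $e^{-t^2/32}$, so the best blindfolded policy is within $\varepsilon$ of the fully informed optimum. By Fano's inequality, the first view retains at least $(1-e^{-t^2/32})\log S-\log2$ nats about the state. The gain therefore needs no substantial information bottleneck.

We now turn identification into generalization. Let the reward be $r_w=\langle w,\phi\rangle$, with known features $\phi(s,a)\in\mathbb R^d$ satisfying $\|\phi\|_1\le1/2$, and unknown weights $\|w\|_\infty=1$. Shaping is invisible in the training task but matters under other dynamics, so we exclude it from the span of the features.

**Assumption 3.** For some $\beta\in(0,1]$, all $u\in\mathbb R^d$, and all functions $\Phi$ of the state,
$$\mathbb E_{s\sim\mu}\max_a\big|(1-\gamma)\langle u,\phi(s,a)\rangle+\gamma P\Phi(s,a)-\Phi(s)\big|\ge\beta\|u\|_\infty .$$

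Given $n$ independent demonstrations, let $\widehat\phi$ be the average feature vector of their last state-action pairs. Knowing the training dynamics and the blindfold, the learner computes
$$\widehat w\in\arg\min_{\|u\|_\infty=1}\ J^*_{r_u}-\langle u,\widehat\phi\rangle. \tag{2}$$
This is the familiar suboptimality objective of inverse reinforcement learning [9, 10], with the blindfolded optimum as the benchmark. It is convex on each of the $2d$ facets of the cube.

**Theorem 3.2 (Generalization from one task).** *Let Assumptions 1–3 hold for $r_w$, and let $\varepsilon,p\in(0,1)$. Let $t,\nu,\delta$ be as in Theorem 3.1 with $\varepsilon$ replaced by $\beta\varepsilon/2$. Suppose the expert has regret at most $\delta/2$ and*
$$n\ge 8\delta^{-2}\big(d+\log(1/p)\big).$$
*Then, with probability at least $1-p$, we have $\|\widehat w-w\|_\infty\le\varepsilon$. On this event, in every task with features of $\ell_1$ norm at most $1/2$, any policy that is optimal for $\widehat w$ is $\varepsilon$-optimal for $w$.*

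The test task may have different states, actions and dynamics. It need not be drawn from any training distribution. For fixed $A$ and the smallest admissible $t$, the number of demonstrations is
$$n=(d+\log(1/p))\cdot\mathrm{poly}(\log S,H,1/\kappa,1/\beta,1/\varepsilon).$$

In Theorem 3.1, the admissible noise depends on the target accuracy. For exactly optimal experts, a fixed small noise level leaves no error at all.

**Theorem 3.3 (Exact identification).** *Let Assumptions 1 and 2 hold with $\nu\le1/(10A)$. Suppose that, in each state, all actions but one have $\Delta_r(s,a)\ge\kappa$. Let $0<\sigma^2\le1/(C\log(SH/\kappa))$. If a blindfolded policy is optimal for both $r$ and $r'$, then $\Delta_{r'}=\lambda\Delta_r$ for some $\lambda\ge0$.*

A policy's value depends only on its discounted state-action frequencies, so these frequencies identify the reward. At $\sigma=0$, in contrast, the optimal policy of such a task is unchanged on an open set of rewards. Geometrically, the fully informed expert sits at a vertex of the polytope of attainable frequencies, where many rewards support it. The blindfolded expert sits at a boundary point with a single supporting direction, up to shaping.

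**Overcoming assumptions.** Some condition like Assumption 2 is needed under any blindfold. If an action has the same transitions as another and always pays less, lowering its reward further changes no optimal behavior.

Gaussian noise also needs some condition on the frames. Suppose a state $(i,j)$ is redrawn uniformly at each step, and $i$ and $j$ are rendered on disjoint pixels. Let one action pay zero and the other pay $f(i)g(j)$, with $g>0$. The posterior is a product, so the optimal action never depends on $g$.

A designed blindfold removes Assumption 1. Let $k=2A-1$. The *lineup blindfold* draws odds $q$ uniformly from the probability vectors on $k$ positions whose entries are multiples of $1/M$. It puts the true initial state in a position drawn from $q$ and fills the others with independent draws from $\mu$. It shows the expert this lineup together with $q$, and shows all later states exactly.

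**Proposition 3.4.** *For the lineup blindfold with $M=\lceil10^6k/(\varepsilon\kappa^4)\rceil$, Theorem 3.1 holds for every start distribution with $\delta=(\kappa\varepsilon/A)^{CA}$, without Assumption 1 or the conditions on $t$ and $\nu$. Theorem 3.2 holds likewise, with $\beta\varepsilon/2$ in place of $\varepsilon$ in $M$ and $\delta$.*

## 4 Sensitivity to the noise level

With too little noise the expert almost never doubts. With too much, it may almost always take the action favored by its prior. The next result shows that the useful range between these failures is narrow.

**Theorem 4.1.** *For every even $S$ there are a training task with orthonormal frames and $A=d=H=2$, two weight vectors, and a test task with the following properties. Both weight vectors satisfy Assumptions 2 and 3 with $\kappa=1/64$ and $\beta=1/16$. For every $\sigma>0$, any learner that receives*
$$n\le10^{-4}e^{t^2/32}$$
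*demonstrations from an optimal blindfolded expert has expected test suboptimality at least $1/100$ for one of the two weight vectors. This holds even if the views are logged. At $\sigma=0$ it holds for every $n$.*

Here $t$ may have either sign. If $\sigma=c/\sqrt{2\log S}$ for a constant $c\neq1$, the bound is $S^{\Omega(1)}$. Polylogarithmic sample size requires $|t|=O(\sqrt{\log\log S})$, and Theorem 3.2 attains it on the same instances with a constant $t$. Thus, in the worst case over the tasks we consider, the noise must be set to
$$\sigma=\frac{1+o(1)}{\sqrt{2\log S}}.$$

## 5 Related works

**Reward identifiability.** The ambiguity of optimal behavior was described by Ng and Russell [2], and shaping by Ng, Harada and Russell [3]. Amin and Singh [4] resolve the ambiguity by varying the environment. Under softmax behavior or known payoff shocks, rewards are identified up to shaping [5, 6]. See [7] for the dependence on the behavioral model and [8] for a recent survey. Chan, Critch and Dragan [11] show that irrational demonstrators can be more informative than rational ones, and Poiani et al. [12] shrink the feasible reward set using suboptimal experts. Our expert is rational, and the randomness is supplied by the experimenter. Choi and Kim [13] give algorithms for reward inference under partial observability.

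**Choice under uncertainty.** Reading cardinal utility from choices between lotteries is classical [14]. The lineup blindfold and Lemma A.3 are versions of that idea. Economists have also studied what choice frequencies reveal about an imperfectly informed agent [15, 16], and derived logit choice from costly attention [17]. Our contribution is to show that unobserved pixel noise generates enough lotteries in a sequential task, with polylogarithmic dependence on the number of states, and to locate the noise level at which it does so.

**What competent policies reveal.** Richens et al. [18] recover dynamics from an agent that is competent on many specified goals. Nayebi [19] converts small average regret into mostly correct answers to bets, a step we also use. Our expert pursues one unknown goal, and the bets come from the noise.

**Decoding thresholds.** The threshold $\sqrt{2\log S}$ is familiar from orthogonal signaling [20] and the random energy model [21]. Approximating belief values by averaged full-observation values is the QMDP approximation [22].

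## 6 Conclusion

Under the stated assumptions, a blindfold makes demonstrations reveal how much each mistake costs, and this permits transfer from a single task. For Gaussian noise, the worst-case optimal strength is the decoding threshold.

The results have limitations. They concern the information in the demonstrations, and do not show that plain behavioral cloning extracts it. Estimator (2) requires planning under partial observation. The expert's regret must be small, with an exponent linear in the number of actions, and we have not tested whether human demonstrators meet this requirement. It remains open which frame geometries beyond near-orthogonality allow identification.

## A Proofs

Throughout, $k=2A-1$, $\Delta=\Delta_r$ and $\Delta'=\Delta_{r'}$. For a state-action function $F$ and a nonnegative vector $b$ over states, write
$$F(b,a)=\sum_sb(s)F(s,a),\qquad F_{ac}(b)=F(b,a)-F(b,c).$$
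The disagreement between the two rewards at $b$ is
$$G(b)=\min_a\Big[\max_c\Delta_{ac}(b)+\max_c\Delta'_{ac}(b)\Big].$$
It is nonnegative, positively homogeneous, and $2$-Lipschitz in $\ell_1$.

Telescoping gives $\mathbb EV_r(s_0)-J_r(\pi)=\mathbb E\sum_h\gamma^h\Delta(s_h,a_h)$ for every policy, so maximizing reward is the same as minimizing discounted cost. Define
$$W(b,a)=\inf\sum_s b(s)\,\mathbb E\Big[\sum_{h\ge1}\gamma^h\Delta(s_h,a_h)\ \Big|\ s_0=s,\ a_0=a\Big],\qquad L(b,a)=\Delta(b,a)+W(b,a),$$
where the infimum is over continuations that use the views $z_1,z_2,\dots$. Define $W'$ and $L'$ from $\Delta'$ in the same way. These functions are Lipschitz in $b$, being infima of linear functions with bounded coefficients.

Let $b_0$ be the posterior of $s_0$ given $z_0$. Conditioning on $z_0$ shows that the optimal cost is $\mathbb E\min_aL(b_0,a)$, while the cost of $\pi$ is at least $\mathbb EL(b_0,a_0)$. Hence
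$$\mathrm{Reg}_r(\pi)\ge\mathbb E\big[L(b_0,a_0)-\min_aL(b_0,a)\big]. \tag{3}$$
If each later view can be decoded with error probability at most $p_{\rm err}$ in every state, then acting optimally for the decoded state gives
$$0\le W(b,a)\le Hp_{\rm err}\|b\|_1. \tag{4}$$

Call a blindfold *$(\eta,\rho)$-revealing* if it has two properties.

- **(R1)** At every step $h\ge1$ and in every state, the view can be decoded with error probability at most $\eta/H$.
- **(R2)** For every closed set $B$ of beliefs,
$$\Pr[\mathrm{dist}_1(b_0,B)\le\eta]\ge\rho\cdot\mu^{\otimes k}\big\{(s_1,\dots,s_k):\text{some }b\in B\text{ is supported in }\{s_1,\dots,s_k\}\big\}.$$

### A.1 Identification and generalization

**Proof of Theorem 3.1.** Put $\eta=10^{-6}\varepsilon\kappa^4$. For large $C$, the condition on $t$ implies $t^2\ge32\log(kH/\eta)$. By Lemma A.2, the Gaussian blindfold is $(\eta,\rho)$-revealing with $\rho\ge e^{-t^2/2}(\sigma\kappa\varepsilon/A)^{O(A)}$. Lemma A.1 gives (1). ∎

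**Proof of Theorem 3.2.** The last pair of an episode has the normalized discounted occupancy distribution. Its mean feature vector $\bar\phi$ therefore satisfies $J_{r_u}(\pi)=\langle u,\bar\phi\rangle$ for all $u$, where $\pi$ is the expert. Hoeffding's inequality and a union bound over the $2^d$ sign vectors give
$$\Pr[\|\widehat\phi-\bar\phi\|_1>\delta/4]\le2^de^{-n\delta^2/8}\le p.$$
Outside this event, the objective in (2) is uniformly within $\delta/4$ of $\mathrm{Reg}_{r_u}(\pi)$. So $\pi$ has regret at most $\delta$ for $r_{\widehat w}$, and Theorem 3.1 gives (1) with error $\beta\varepsilon/2$.

With $\Phi=V_{r_{\widehat w}}-\lambda V_{r_w}$, we have
$$\lambda\Delta_{r_w}-\Delta_{r_{\widehat w}}=(1-\gamma)\langle\widehat w-\lambda w,\phi\rangle+\gamma P\Phi-\Phi .$$
Assumption 3 yields $\|\widehat w-\lambda w\|_\infty\le\varepsilon/2$. Both $w$ and $\widehat w$ have norm one, so $|1-\lambda|\le\varepsilon/2$ and $\|\widehat w-w\|_\infty\le\varepsilon$. In any test task, the two rewards then differ by at most $\varepsilon/2$ pointwise, and so do the two values of every policy. ∎

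**Proof of Proposition 3.4.** Put $\eta=10^{-6}\varepsilon\kappa^4$. Property (R1) is immediate. The displayed tuple has law $\mu^{\otimes k}$ and is independent of $q$, and the posterior is $\sum_iq_i\mathbf 1_{s_i}$. Every belief on the tuple is within $k/M\le\eta$ of the posterior for one of at most $(M+1)^k$ values of $q$. So (R2) holds with $\rho=(M+1)^{-k}$, and Lemma A.1 applies. The proof of Theorem 3.2 is unchanged. ∎

We now prove the lemmas.

**Lemma A.1.** *Let $r$ satisfy Assumption 2, and let the blindfold be $(\eta,\rho)$-revealing with $\eta=10^{-6}\varepsilon\kappa^4$. If a policy has regret at most $\delta\le\rho(\kappa\varepsilon/A)^{CA}$ for both $r$ and $r'$, then (1) holds.*

*Proof.* Add (3) for the two rewards and use (4). This gives $\mathbb E(G(b_0)-2\eta)_+\le2\delta$.

Let $B=\{b:G(b)\ge5\eta\}$, and call a $k$-tuple *bad* if it supports a belief in $B$. Within distance $\eta$ of $B$ we have $G\ge3\eta$. By Markov's inequality and (R2), a random tuple is bad with probability at most $2\delta/(\eta\rho)$.

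Draw $m\ge k$ independent states from $\mu$. Consider the two families of functions
$$s\mapsto\langle v,\Delta(s,\cdot)\rangle_+\quad\Big(\sum_av_a=0,\ \|v\|_1=1\Big),\qquad s\mapsto\max_a|\Delta'(s,a)-\lambda\Delta(s,a)|\quad(0\le\lambda\le2/\kappa).$$
They take values in $[0,2/\kappa]$ and are $1$-Lipschitz in their parameters, which have dimension at most $A$. Apply Hoeffding's inequality on a net of parameters. For some $m\le(A/(\kappa\varepsilon))^{O(1)}$, with probability at least $1/2$, all their empirical means are within $\min(\kappa,\varepsilon)/2$ of their expectations.

The probability that some $k$ sample points form a bad tuple is at most $2m^k\delta/(\eta\rho)$, which is at most $1/4$ for large $C$. Fix a sample $X$ with accurate means and no bad tuple.

On this sample, $\max_{s\in X}\langle v,\Delta(s,\cdot)\rangle\ge(\kappa/2)\|v\|_1$ for every zero-sum $v$. Also, $G\le5\eta$ on all beliefs supported on at most $k$ points of $X$. Lemma A.3(ii), with parameters $\kappa/2$ and $5\eta$, gives $\lambda\in[0,2/\kappa]$ such that
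$$|\Delta'-\lambda\Delta|\le72000\,\eta/\kappa^4\le\varepsilon/2\quad\text{on }X.$$
The accuracy of the empirical means now gives (1). ∎

**Lemma A.2.** *Let Assumption 1 hold with $\nu\le\sigma^2/(4A)$. If $t\ge2$, a view can be decoded with error probability at most $e^{-t^2/32}$ in every state. If $\eta\in(0,1)$ and $t\ge\sqrt{32\log(kH/\eta)}$, the Gaussian blindfold is $(\eta,\rho)$-revealing with*
$$\rho=e^{-t^2/2}\Big(\frac{\sigma\eta^2}{19200\,k^3}\Big)^k .$$

*Proof.* Write $\alpha=1/\sigma$, $\alpha_*=\sqrt{2\log S}$ and $g_s=\alpha\langle z,x_s\rangle$. If the true state is $i$, then $g_s\sim N(\alpha\langle x_i,x_s\rangle,1)$. The posterior after the first view is proportional to $e^{\alpha g_s}$.

*Decoding.* Output the state with the largest $g_s$. For $s\ne i$, the mean of $g_s$ is at most $\sigma\le t/4$. An error requires $g_i\le\alpha_*+t/2$, or $g_s\ge\alpha_*+t/2$ for some $s\ne i$. Its probability is at most
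$$\tfrac12e^{-t^2/8}+\tfrac S2e^{-(\alpha_*+t/4)^2/2}\le e^{-t^2/32}.$$
This proves the first claim and (R1).

*An event that produces a given belief.* Set $\eta_1=\eta/(8k)$ and $\bar g=\sqrt{2\log S+4}$. Fix a set $K$ of $j\le k$ states and a belief $q$ supported in $K$. Let $E(K,q)$ be the event that
$$\alpha(g_s-\bar g)-\log(2+q_s/\eta_1)\in[0,\eta_1]\quad\text{for all }s\in K, \tag{5}$$
$$\sum_{s\notin K}e^{\alpha(g_s-\bar g)}\le1. \tag{6}$$
On this event, $K$ is exactly the set of states with $e^{\alpha(g_s-\bar g)}\ge2$. Events belonging to different sets $K$ are therefore disjoint.

Also on this event, the vector $y_s=\eta_1e^{\alpha(g_s-\bar g)}$ satisfies
$$\|y-q\|_1\le(1+2k\eta_1)e^{\eta_1}-1+\eta_1\le(2k+5)\eta_1\le4k\eta_1.$$
Normalizing $y$ at most doubles this distance, so $\|b_0-q\|_1\le\eta$.

The condition on $t$ gives $t\ge4$ and $\alpha(t-2)\ge t^2/2\ge\log(3/\eta_1)+1$. Since $\bar g\le\alpha_*+2$, every point of the box (5) satisfies
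$$\bar g\le g_s\le\bar g+\frac{\log(3/\eta_1)+1}{\alpha}\le\alpha\qquad(s\in K). \tag{7}$$

*The states outside $K$.* Condition on $s_0=i$ for one fixed $i\in K$, which has probability $1/S$. Let $\Gamma$ be the Gram matrix of the frames in $K$. Since $k\nu\le\sigma^2/2$, we have $\|\Gamma^{-1}\|\le1+\sigma^2\le2$.

Condition further on a value of $g_K$ in the box. For $s\notin K$, let $c_s=(\langle x_s,x_l\rangle)_{l\in K}$. Because $x_i$ lies in the span of the frames in $K$, the variable $g_s$ is conditionally Gaussian with variance at most one and mean $c_s^\top\Gamma^{-1}g_K$. By (7), this mean has absolute value at most $2k\nu\alpha\le1/\alpha$.

As $0\le\bar g\le\alpha$, we have $\min(1,e^{\alpha y})\le e^{\bar gy}$ for every real $y$. Hence
$$\mathbb E\big[\min(1,e^{\alpha(g_s-\bar g)})\mid g_K\big]\le e^{1-\bar g^2/2}=\frac1{eS}.$$
If (6) fails, these truncated terms sum to at least one. By Markov's inequality, (6) has conditional probability at least $1/2$. This step needs no independence among the states outside $K$.

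*The states in $K$.* Given $s_0=i$, the density of $g_K$ is
$$(2\pi)^{-j/2}(\det\Gamma)^{-1/2}\exp\big(-\tfrac12g_K^\top\Gamma^{-1}g_K+\alpha g_i-\tfrac12\alpha^2\big).$$
Hadamard's inequality gives $\det\Gamma\le1$. On the box, (7) gives
$$g_K^\top\Gamma^{-1}g_K\le\|g_K\|^2+k,\qquad 0\le\alpha-g_i\le t,\qquad e^{-g_s^2/2}\ge e^{-\bar g^2/2-\alpha(g_s-\bar g)}\ge\frac{\eta_1}{61S}.$$
The density on the box is thus at least $(2\pi e)^{-k/2}e^{-t^2/2}(\eta_1/(61S))^{j-1}$. The box has volume $(\sigma\eta_1)^j$. Including the factors $1/S$ and $1/2$ from above,
$$\Pr[E(K,q)]\ge S^{-j}e^{-t^2/2}\Big(\frac{\sigma\eta_1^2}{300}\Big)^k=S^{-j}k^k\rho .$$

*Summing over sets.* For each set $K$ of at most $k$ states that supports a belief in $B$, choose one such belief $q$. At most $k^k$ tuples have underlying set $K$, and each has probability $S^{-k}\le S^{-|K|}$. Summing over the disjoint events $E(K,q)$ proves (R2). ∎

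The last lemma shows that common indifference points force proportional costs. It uses the following construction. Let $X$ be a set of states such that
$$\max_{s\in X}\langle v,\Delta(s,\cdot)\rangle\ge\kappa\|v\|_1\quad\text{for all zero-sum }v. \tag{8}$$
Modulo constant vectors, the convex hull of the rows $\Delta(s,\cdot)$ contains every vector of sup norm at most $\kappa$, since a separating hyperplane would contradict (8). So for each action $a$ there is a belief $b^a$ on $X$ with $\Delta_{ca}(b^a)=\kappa$ for all $c\ne a$. By Carathéodory's theorem, we may take its support to have at most $A$ states.

For $a\ne c$, $s\in X$, $\theta\in\{0,\kappa/4\}$ and $|\tau|\le1/8$, define the *test segment*
$$y(\tau)=(1+\tau_0+\tau)b^a+(1-\tau_0-\tau)b^c+\theta\mathbf 1_s,\qquad\tau_0=\frac{\theta\Delta_{ac}(s)}{2\kappa}\in[-\tfrac18,\tfrac18].$$
The vector $y(\tau)$ is nonnegative, has mass at most $3$, and is supported on at most $2A+1$ states. Direct substitution gives
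$$\Delta_{ac}(y(\tau))=-2\kappa\tau,\qquad \Delta_{fa}(y(\tau)),\ \Delta_{fc}(y(\tau))\ge\kappa/2\quad\text{for all actions }f\notin\{a,c\}. \tag{9}$$

**Lemma A.3.** *Assume (8).*

*(i) If $|F_{ac}(y(0))|\le\zeta$ for every test segment, then there is $\lambda\in\mathbb R$ with $|F_{ac}-\lambda\Delta_{ac}|\le64\zeta/\kappa^2$ on $X$ for all $a,c$.*

*(ii) Let $0<\eta\le\kappa/16$. If $G\le\eta$ on all beliefs supported on at most $k$ states of $X$, then there is $\lambda\in[0,1/\kappa]$ with $|\Delta'-\lambda\Delta|\le900\eta/\kappa^4$ on $X$.*

*Proof.* (i) Put $\lambda_{ac}=(F_{ac}(b^c)-F_{ac}(b^a))/(2\kappa)$. Then
$$F_{ac}(y(0))=F_{ac}(b^a+b^c)+\theta\big(F_{ac}(s)-\lambda_{ac}\Delta_{ac}(s)\big).$$
Subtracting the case $\theta=0$ from the case $\theta=\kappa/4$ gives $|F_{ac}-\lambda_{ac}\Delta_{ac}|\le8\zeta/\kappa$ on $X$, and hence on beliefs over $X$.

For $c\notin\{1,2\}$, evaluate the identity $F_{12}+F_{2c}=F_{1c}$ at $b^1$. There $\Delta_{12}=\Delta_{1c}=-\kappa$ and $\Delta_{2c}=0$, so $|\lambda_{12}-\lambda_{1c}|\le24\zeta/\kappa^2$. With $\lambda=\lambda_{12}$, we get $|F_{1c}-\lambda\Delta_{1c}|\le32\zeta/\kappa^2$ for every $c$. Taking differences proves (i).

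(ii) The value $G(b)$ depends only on the pair $(\Delta(b,\cdot),\Delta'(b,\cdot))$ modulo constants in each component. This is a linear image of $b$ in dimension $2A-2$. By Carathéodory's theorem, $G\le\eta$ on all beliefs over $X$, and so $G\le3\eta$ on every test segment.

Let $\tau_1=2\eta/\kappa\le1/8$. By (9), at $y(\tau_1)$ every other action costs at least $4\eta$ more than $a$ under $\Delta$. The minimum defining $G$ is therefore attained at $a$, which gives $\Delta'_{ac}(y(\tau_1))\le3\eta$. Symmetrically, $\Delta'_{ac}(y(-\tau_1))\ge-3\eta$. The map $\tau\mapsto\Delta'_{ac}(y(\tau))$ is $2$-Lipschitz, so $|\Delta'_{ac}(y(0))|\le7\eta/\kappa$.

Part (i) gives $\lambda$ with $|\Delta'_{ac}-\lambda\Delta_{ac}|\le448\eta/\kappa^3$. Since $G(b^1)\le\eta<\kappa$, we have $-\eta\le\Delta'_{21}(b^1)\le1$, while $\Delta_{21}(b^1)=\kappa$. Thus $\lambda$ is within $449\eta/\kappa^4$ of $[0,1/\kappa]$. After clipping $\lambda$ to this interval, any two entries in a row of $\Delta'-\lambda\Delta$ differ by at most $900\eta/\kappa^4$. Each row has a nonnegative entry, where $\Delta=0$, and a nonpositive entry, where $\Delta'=0$. This proves (ii). ∎

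### A.2 Exact identification

**Proof of Theorem 3.3.** Keep the notation $\alpha$, $g_s$ and $\Gamma$ from Lemma A.2. A union bound over pairwise comparisons shows that the decoding error is at most $Se^{-\alpha^2(1-\nu)/4}$. Put $\omega=HSe^{-\alpha^2/5}$. For large $C$, we have $\omega\le\kappa^5/7200$.

If $\Delta'=0$, take $\lambda=0$. Otherwise rescale $\Delta'$ so that its largest entry is one, which preserves optimal policies. By (4), both $W$ and $W'$ lie in $[0,\omega\|b\|_1]$. Assumption 2 gives (8) with $X$ the whole state space.

*Common best actions.* The set of beliefs at which $L$ and $L'$ have a common minimizer is closed. By (3), it contains the posterior of almost every first view, and hence of every view.

Let $q$ be a belief with support $K$, where $|K|\le2A+1$. Then $|K|\nu\le1/4$ and $\|\Gamma^{-1}\|\le2$. Choose $z$ in the span of the frames in $K$ so that $g_s=R+\sigma\log q_s$ for $s\in K$. For $s\notin K$,
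$$|g_s|\le2|K|\nu\|g_K\|_\infty\le R/2+O(1).$$
The posterior therefore tends to $q$ as $R\to\infty$. So $L$ and $L'$ have a common minimizer at every such $q$, and in particular $G(q)\le2\omega$.

*A first approximation.* Choose $\lambda\in\mathbb R$ to minimize $\vartheta=\|\Delta'-\lambda\Delta\|_\infty$, and let $F=\Delta'-\lambda\Delta$. Lemma A.3(ii) gives $\vartheta\le1800\omega/\kappa^4\le\kappa/4$. At an entry where $\Delta'=1$, this forces $\lambda\ge3/4$.

At every action that is suboptimal for $r$, both $\Delta'$ and $\lambda\Delta$ are then at least $\kappa/2$. Each row of $\Delta'$ has minimum zero, so $\Delta'$ and $F$ vanish at the action that is optimal for $r$. Consequently,
$$|F|\le(2\vartheta/\kappa)\min(\Delta',\lambda\Delta).$$
Each of $W'$ and $\lambda W$ is thus at most $1+2\vartheta/\kappa$ times the other, which gives
$$|W'(b,a)-\lambda W(b,a)|\le(2\vartheta\omega/\kappa)\|b\|_1. \tag{10}$$

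*Contraction.* Consider a test segment restricted to $|\tau|\le2\omega/\kappa$. By (9) and $0\le W\le3\omega$, only $a$ and $c$ can minimize $L$ on it. Only $a$ does so at the right endpoint, and only $c$ at the left.

The set where $a$ minimizes both $L$ and $L'$, and the corresponding set for $c$, are closed, nonempty, and cover the interval. By connectedness they meet at some $\tau^*$. There $L_{ac}=L'_{ac}=0$, so (10) gives $|F_{ac}(y(\tau^*))|\le12\vartheta\omega/\kappa$. The map $\tau\mapsto F_{ac}(y(\tau))$ is $4\vartheta$-Lipschitz, and hence
$$|F_{ac}(y(0))|\le20\vartheta\omega/\kappa.$$

Apply Lemma A.3(i). Since $F$ and $\Delta$ have a common zero in each row, it gives $\lambda'$ with $\|F-\lambda'\Delta\|_\infty\le1280\vartheta\omega/\kappa^3\le\vartheta/2$. The minimality of $\vartheta$ forces $\vartheta=0$. ∎

### A.3 The lower bound

**Proof of Theorem 4.1.** Let $\gamma=1/2$, and redraw the state uniformly at every step, whatever the action. Split the states into halves $\mathcal S_1$ and $\mathcal S_2$ of size $N=S/2$. Action $0$ has feature vector zero. Action $1$ has feature vector $(1/2,0)$ on $\mathcal S_1$ and $(0,1/2)$ on $\mathcal S_2$. The two weight vectors are $(1/4,-1)$ and $(1/2,-1)$.

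The difference $Q(s,1)-Q(s,0)$ is at least $1/16$ on $\mathcal S_1$ and equals $-1/4$ on $\mathcal S_2$, which gives $\kappa=1/64$. For $s\in\mathcal S_i$, the two expressions inside the absolute value in Assumption 3 differ by $|u_i|/4$, which gives $\beta=1/16$.

Write $\alpha=1/\sigma$, $\ell_s=e^{\alpha g_s-\alpha^2/2}$ and $Z_i=\sum_{s\in\mathcal S_i}\ell_s$. Since actions do not affect the future, an optimal expert takes action $1$ exactly when $w_1Z_1>Z_2$. Run both experts on the same states, views and stopping times. We claim that they disagree at any given step with probability at most $2064e^{-t^2/32}$. For $|t|<2$ this is trivial.

*Weak noise: $t\ge2$.* Acting on the decoded state loses at most $\frac12e^{-t^2/32}$ in expected immediate reward, by Lemma A.2. Each expert does at least as well, and each departure from the fully informed action loses at least $1/8$. Each expert therefore departs from it with probability at most $4e^{-t^2/32}$. The fully informed action is the same for both weight vectors, which proves the claim.

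*Strong noise: $t\le-2$.* Disagreement requires $Z_1>2Z_2$. Let $\theta=|t|/\sqrt{2\log S}\in(0,1)$ and $\Lambda=e^{\theta(1+\theta)\alpha^2/2}$. Since $\alpha=(1-\theta)\sqrt{2\log S}$ and $(1+\theta)(1-\theta)^2\le1-\theta$,
$$N^{-\theta}\Lambda\le2e^{-t^2/2}.$$

The variables $\ell_s^\circ=e^{\alpha\langle\xi,x_s\rangle-\alpha^2/2}$ are independent, with mean one and $\mathbb E(\ell_s^\circ)^{1+\theta}=\Lambda$. We have $\ell_s=\ell^\circ_s$ except at the true state $i$, where $\ell_i\ge\ell_i^\circ$ and $\mathbb E\ell_i^\theta=\Lambda$.

The von Bahr–Esseen inequality [23] states that $\mathbb E|\sum Y_s|^q\le2\sum\mathbb E|Y_s|^q$ for independent centered variables and $1\le q\le2$. Apply it with $q=1+\theta$, using $\mathbb E|\ell_s^\circ-1|^{1+\theta}\le4\Lambda$. Markov's inequality then gives
$$\Pr\Big[\Big|\sum_{s\in\mathcal S_l}\ell^\circ_s-N\Big|>\frac N8\Big]\le512N^{-\theta}\Lambda\quad(l=1,2),\qquad\Pr\Big[\ell_i>\frac N8\Big]\le8N^{-\theta}\Lambda.$$
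Outside these three events, $Z_1\le10N/8$ and $Z_2\ge7N/8$, so the experts agree. The three events have total probability at most $2064e^{-t^2/2}$, which proves the claim.

*Testing.* Episodes have mean length two, independently of the states and views. The two laws of the data therefore have total variation distance at most $4128ne^{-t^2/32}<1/2$. At $\sigma=0$ they are identical.

The test task has one state and two actions, with feature vectors $0$ and $(4/11,3/22)$. The second action pays $-1/22$ under the first weight vector and $1/22$ under the second. A policy that uses it with discounted frequency $f$ has suboptimality $f/22$ and $(1-f)/22$, respectively. The learner's two expected suboptimalities thus sum to at least $1/44$, so one of them exceeds $1/100$. ∎
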